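# Two-Sided Performance Bounds of the CISPRT Algorithm that Hold Uniformly over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Consensus-Innovation Sequential Probability Ratio Test (CISPRT) lets each sensor of a network test two hypotheses while communicating only with its neighbors. For Gaussian data, Liu and Mei gave upper bounds on its error probabilities and expected sample sizes, and asked for accurate error estimates when the number of sensors grows. In this article, we strictly improve both of their bounds and prove matching lower bounds whose constants do not depend on the size of the network. Under a mild aperiodicity condition, we obtain the error probabilities with vanishing relative error along any sequence of networks for which they tend to 0. We also determine the expected sample size under optimal symmetric thresholds up to an additive constant, uniformly in the network and the error level.

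**Keywords:** CISPRT, distributed detection, large networks, return probabilities, sequential detection.

## I. Introduction

In distributed sequential detection, $N$ sensors collect data over time, and each must decide quickly and reliably between two hypotheses. If all data were available at one place, Wald's Sequential Probability Ratio Test (SPRT) would be optimal [1], [2]. Without a fusion center, a natural substitute is the CISPRT of Sahu and Kar [3], in which each sensor repeatedly averages log-likelihood ratios with its neighbors.

Research on this algorithm has taken two directions. The first is non-asymptotic. Sahu and Kar [3] bounded the error probabilities and the expected sample size in terms of $N$ and one eigenvalue $r$ of the weight matrix, and their thresholds were extended to other models in [4]. Liu and Mei [5] sharpened the bounds. Their thresholds lead to an expected sample size that is asymptotically $Nr^2+1$ times the centralized one. They observed that all available error bounds are far from the simulated values in large networks, and left accurate estimates as $N\to\infty$ as an open problem.

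The second direction keeps the network fixed. Li and Wang [6] proved that, as the error levels go to 0, consensus-based sequential tests need only $O(1)$ more time steps than the centralized SPRT. Srivastava and Leonard [7] studied a continuous-time analogue through its exact covariance and numerically fitted threshold corrections. For non-sequential tests, exact error asymptotics were recently obtained in [8], [9]. The asymptotics in these works are not uniform in the network, and this matters. On a ring, for instance, we will see that the centralized rate sets in only when the error level $\epsilon$ satisfies $\log\epsilon^{-1}\gtrsim N^3$.

The aim of this article is an analysis that is accurate for all network sizes and error levels at once. We make three contributions. Theorem 1 improves both bounds in the main theorem of [5] and supplies matching lower bounds. Theorem 2 answers the open problem of [5] for vanishing errors, under an aperiodicity condition. Theorem 3 gives the best expected sample size up to a constant which, unlike the $O(1)$ term of [6], does not grow with the network.

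Several ingredients come from earlier work. Bounding the error by a sum of Gaussian tails is the method of [3], [5], and we show that this sum is accurate once the exact variance is kept. Our exponent has the form of the dominant time scale exponent of Gaussian queues [10], [11]. Theorem 2 follows the localization and double-sum plan of Pickands [12], and its correction factor is a discrete Pickands-type constant; see [13] for related asymptotics of a fixed perturbed random walk. What is new is the uniform control over a family of non-stationary processes, including the effect of the second stopping boundary.

Section II describes the model, Section III states the results, and Section IV evaluates them numerically. The theorems are proved in Section V, and Section VI concludes.

## II. Preliminaries and Background

### A. The Detection Problem and the CISPRT

Sensor $j$ observes $y_j(t)$ at times $t=1,2,\ldots$. The observations are iid over sensors and time, with law $N(-\mu,\sigma^2)$ under $H_0$ and $N(\mu,\sigma^2)$ under $H_1$. Let $m=2\mu^2/\sigma^2$. The log-likelihood ratios $\eta_j(t)=2\mu y_j(t)/\sigma^2$ are then $N(\mp m,2m)$. The sensors lie on a connected graph and run, also after deciding, the recursion

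$$\mathbf S(t)=\mathbf W\big(\mathbf S(t-1)+\boldsymbol\eta(t)\big),\qquad \mathbf S(0)=\mathbf 0.\tag{1}$$

Throughout we make the assumption of [3].

**Assumption 1.** *The matrix $\mathbf W=(w_{jk})$ is symmetric, nonnegative and stochastic, and $r=\|\mathbf W-\mathbf 1\mathbf 1^T/N\|<1$.*

Fix a sensor $i$ and write $S(t)=S_i(t)$. Given thresholds $\gamma,\gamma'>0$, the sensor stops at

$$T_i=\inf\{t\ge1:S(t)\notin[-\gamma',\gamma]\}.\tag{2}$$

It decides $\delta_i=1$ if $S(T_i)>\gamma$, and $\delta_i=0$ otherwise. The error probabilities are $\alpha_i=P_0(\delta_i=1)$ and $\beta_i=P_1(\delta_i=0)$. Exchanging $\gamma$ and $\gamma'$ turns every statement about $\alpha_i$ and $E_1(T_i)$ into one about $\beta_i$ and $E_0(T_i)$.

### B. Return Probabilities and the Weight Matrix

Let $p_k=(\mathbf W^k)_{ii}=\int\lambda^k\,d\nu(\lambda)$, where $\nu$ is the spectral measure of $\mathbf W$ at $i$, a probability measure on $(-1,1]$. Define

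$$v(t)=\sum_{s=1}^tp_{2s},\tag{3}$$

and extend $v$ to real $t\ge0$ by linear interpolation. By (1), $S(t)$ is $N(\mp mt,\,2mv(t))$.

The sequence $p_{2s}$ is nonincreasing, and $1/N\le p_{2s}\le\min\{1,\,1/N+r^{2s}\}$. Hence $v$ is increasing and concave, and $t/v(t)$ is nondecreasing. Put $t_0=\gamma/m$, and define the *effective number of sensors* $n=n(\gamma)=t_0/v(t_0)$. Then

$$\max\Big\{1,\frac N{Nr^2+1}\Big\}\le\frac1{p_2}\le n\le N.\tag{4}$$

Some of our lower bounds require that $\mathbf W$ is not nearly periodic.

**Assumption 2.** *The number $\omega\in(0,1]$ satisfies*

$$p_{2k+1}\ge\omega\,p_{2k+2}\ \text{ for all }k\ge1,\qquad\int\frac{2\lambda^2}{1+\lambda}\,d\nu\le\frac1\omega.\tag{5}$$

We may take $\omega=1$ if $\mathbf W$ is positive semidefinite. This covers the centralized SPRT and every matrix whose diagonal entries are at least $1/2$.

We may also take $\omega=w_{ii}$ whenever $w_{ii}>0$. Indeed, $p_{2k+1}\ge w_{ii}p_{2k}\ge w_{ii}p_{2k+2}$. Moreover, $\mathbf x=(\mathbf I+\mathbf W)^{-1}\mathbf e_i$ satisfies
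$$x_i=\mathbf x^T(\mathbf I+\mathbf W)\mathbf x=\tfrac12\sum_{j,k}w_{jk}(x_j+x_k)^2\ge2w_{ii}x_i^2,$$
so the integral in (5) is at most $2x_i\le1/w_{ii}$.

## III. Two-Sided Properties of CISPRT

We first recall the result to be improved. With $D=N\gamma/(Nr^2+1)$ and $\rho=1-\exp\{-Nm/(4Nr^2+4)\}$, Theorem 1 of [5] states that

$$\alpha_i\le\frac{e^{-D}}\rho\Big\{1+\frac12\min_{k\ge1}ke^{D/(8k)}+\frac12\min_{k\ge1}ke^{D/(4k+4)}\Big\},\tag{6}$$

$$E_1(T_i)\le\frac\gamma m+1+\min_{k\ge1}\Big(\frac\gamma{2(k+1)m}+\frac{k+1}{2\rho}\Big).\tag{7}$$

The prefactor in (6) grows linearly in $\gamma$, and the last term in (7) grows like $\sqrt\gamma$.

Let $\phi$, $\Phi$ and $Q=1-\Phi$ be the standard normal density, distribution function and tail. Define

$$z_t=\frac{\gamma+mt}{\sqrt{2mv(t)}},\qquad f(t)=\frac{z_t^2}2=\frac{m(t_0+t)^2}{4v(t)},\qquad\Lambda=\Lambda(\gamma)=\sum_{t=1}^\infty Q(z_t).\tag{8}$$

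By Lemma 2 below, $f$ has a unique minimizer $t_*$ over real $t>0$. Put

$$D_*=f(t_*),\qquad\theta=\frac{t_0+t_*}{2v(t_*)},\qquad k_*=\lceil t_*\rceil.\tag{9}$$

In the centralized case, $n=\theta=N$ and $D_*=N\gamma$ is Wald's exponent. Below, $c(\cdot)$ and $C(\cdot)$ denote positive finite constants that depend only on their arguments.

**Theorem 1.** *The following hold for every network and every sensor $i$.*

*(a) For all $\gamma,\gamma'>0$,*

$$\alpha_i\le\Lambda\le\Big(\frac12+\frac1{m\theta}\Big)e^{-D_*},\tag{10}$$

$$E_1(T_i)\le\frac\gamma m+1+\frac{2e^{-mn/4}}{\sqrt{\pi mn}}.\tag{11}$$

*(b) If $\gamma'\ge\gamma$, then*

$$\alpha_i\ge c(m)\,\Lambda.\tag{12}$$

*(c) Under Assumption 2,*

$$E_1(T_i)\ge(1-2\beta_i)\frac\gamma m-C(m,\omega).\tag{13}$$

*If in addition $\omega=1$ or $\gamma'\ge\gamma$, then with $q=\exp\{-\omega^2m\min(n(\gamma),n(\gamma'))/36\}$,*

$$\alpha_i\ge\Lambda\prod_{s=1}^\infty(1-q^s)^4\ge\Big(1-\frac{4q}{1-q}\Big)\Lambda.\tag{14}$$

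By (14), the explicit sum $\Lambda$ has a relative error that is exponentially small in the effective number of sensors.

**Corollary 1.** *For all parameter values, the bounds (10) and (11) are strictly smaller than (6) and (7), respectively.*

*Proof of Corollary 1:* Lemma 2 and (4) give $D_*\ge\gamma/p_2\ge D$, $\theta\ge1/p_2$ and $\rho\le\min\{1,m/(4p_2)\}$. So the prefactor in (10) is at most $3/(4\rho)$. With $x=mn/4$ we have $\rho\le\min\{1,x\}\le\sqrt x$. The last term of (11) is therefore $e^{-x}/\sqrt{\pi x}<1/\rho$, while the last term of (7) exceeds $1/\rho$. □

We now turn to the asymptotic regime. Let $X(t)$ be $S(t)$ minus its mean, and let $Y_h=\theta\,(X(k_*-h)-X(k_*))$. With $\mathcal E$ an independent exponential variable of mean 1, define

$$\kappa=P\big(\mathcal E+Y_h\le\tfrac12\operatorname{Var}Y_h\ \text{ for all }1\le h<k_*\big).\tag{15}$$

We will see that keeping only the constraints $h\le H$ changes $\kappa$ by at most $\sum_{h>H}e^{-m\theta h/4}$.

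**Theorem 2.** *Fix $m$ and $\omega$. Consider any sequence of networks, sensors and thresholds that satisfy Assumption 2, with $\gamma'=\gamma$ if $\omega<1$. If $\alpha_i,\beta_i\to0$, then $\kappa$ stays bounded away from 0 and*
$$\alpha_i=(1+o(1))\,\kappa\,\Lambda.$$
*Moreover, $\alpha_i/\Lambda\to1$ if and only if $n\to\infty$.*

No relation between $N$, the topology and the error level is assumed. In typical large networks the factor $\kappa$ disappears.

**Corollary 2.** *In Theorem 2, suppose that $\max_jw_{ij}\to0$, or that $N\to\infty$ and all edge weights are at least a fixed $w_0>0$. Then $\alpha_i\sim\Lambda(\gamma)$ and $\beta_i\sim\Lambda(\gamma')$.*

*Proof of Corollary 2:* By symmetry it suffices to show that $n\to\infty$. In the first case, use (4) and $p_2\le\max_jw_{ij}$.

In the second case, let $\mathbf a=(\mathbf W^s+\mathbf W^{s+1})\mathbf e_i$, a nonnegative vector with sum 2. Then
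$$\sum_{j<k}w_{jk}(a_j-a_k)^2=\int\lambda^{2s}(1+\lambda)^2(1-\lambda)\,d\nu\le\frac1s.$$
For $K\le N$, a connected set of $K$ sensors that contains a maximizer of $\mathbf a$ also contains a sensor with $a_j\le2/K$. Hence
$$p_{2s}=\sum_j(\mathbf W^s)_{ij}^2\le\max_ja_j\le\frac2K+\frac K{\sqrt{w_0s}}.$$
If $n$ were bounded along a subsequence, then $t_0\to\infty$ along it, as shown at the start of Section V-C. This gives $\limsup v(t_0)/t_0\le2/K$ for every $K$, a contradiction. □

Next we optimize the thresholds. Let $0<\epsilon<1/2$ and $L=\log\epsilon^{-1}$. Call $\gamma$ *admissible* if the CISPRT with $\gamma'=\gamma$ has $\alpha_i=\beta_i\le\epsilon$. Let $\mathcal T_i(\epsilon)$ be the infimum of $E_1(T_i)$ over admissible $\gamma$, and define

$$\Gamma=\max_{t\ge0}\Big\{2\sqrt{mL\,v(t)}-mt\Big\}.\tag{16}$$

**Theorem 3.** *For every network, sensor and $\epsilon$, the threshold $\Gamma+2\log(1+1/m)$ is admissible, and every admissible threshold is at least $\Gamma-C(m)$. Under Assumption 2,*

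$$\big|\mathcal T_i(\epsilon)-\Gamma/m\big|\le C(m,\omega).\tag{17}$$

Wald's lower bound for any test is asymptotic to $M=L/(Nm)$ as $\epsilon\to0$. The next corollary says exactly when the CISPRT attains it.

**Corollary 3.** *Let $x=Nv(M)/M\in[1,Nr^2+1]$. Then*

$$(2\sqrt x-1)M\le\Gamma/m\le xM.\tag{18}$$

*Consequently, under Assumption 2 with $m,\omega$ fixed and $M\to\infty$, we have $\mathcal T_i(\epsilon)/M\to1$ if and only if $x\to1$.*

*Proof of Corollary 3:* We have $\Gamma/m=\max_t\{2\sqrt{MNv(t)}-t\}$, and $t=M$ gives the lower bound. For $t\ge M$, use $Nv(t)\le xt$ and $2\sqrt{xMt}\le xM+t$. For $t\le M$, the expression is at most $M+Nv(t)-t$. This is at most $xM$, because $Nv(t)-t$ is nondecreasing. The last claim follows from (17). □

*Remark:* On a fixed network $x\to1$, in agreement with [6]. The loss $Nr^2+1$ in [5] is thus due to the choice of thresholds.

Large networks behave differently. Consider the $d$-dimensional torus with $N$ vertices, Laplacian $\mathbf L$ and $\mathbf W=\mathbf I-\mathbf L/(4d)$. Here $\omega=1$, and the standard estimate $p_{2s}\asymp s^{-d/2}+1/N$ holds. By (16) and (17), for large $L$ and uniformly in $N$,
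$$\mathcal T_i(\epsilon)\asymp\frac LN+\begin{cases}L^{2/3},&d=1,\\ \sqrt{L\log L},&d=2,\\ \sqrt L,&d\ge3,\end{cases}$$
with constants depending on $m$ and $d$. The centralized term dominates only when $L$ exceeds the order $N^3$, $N^2\log N$ and $N^2$, respectively.

## IV. Numerical Illustrations

We evaluate our formulas for $m=1$; no new simulation is involved. Table I uses the two complete graphs of [5, Table I].

| | $N=30,\ \gamma=0.1405$ | $N=300,\ \gamma=0.0141$ |
|---|---|---|
| Bound (6), as reported in [5] | $0.0398$ | $0.0398$ |
| Importance sampling estimate in [5] | $5.14\times10^{-6}$ | $1.264\times10^{-84}$ |
| $\Lambda$ in (8) | $5.0\times10^{-6}$ | $1.0\times10^{-35}$ |

TABLE I: Bounds and estimates of the Type I error probability.

In both columns $\Lambda$ agrees, to the digits shown, with its first term $Q(z_1)$, which is a lower bound on $\alpha_i$. So the last row is the true error, and the simulation for $N=300$ underestimated it.

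For a sparse example, take a ring with $N=300$, $\mathbf W=\mathbf I-\mathbf L/4$ and $\epsilon=10^{-6}$. The threshold of [5, Theorem 2] is about $18.1$, for which the bound (7) is about $28.1$. Here $\Gamma\approx3.99$, so Theorem 3 gives a threshold of about $5.38$, and (11) gives $E_1(T_i)\le6.8$.

## V. Proofs of the Theorems

The upper bounds rest on the concavity of $v$. The lower bounds on $\alpha_i$ rest on two facts: exceedances of $\gamma$ at different times rarely occur together, and at the times that contribute most to $\Lambda$ an exceedance is unlikely to follow a visit below $-\gamma'$. We write
$$Q_t=Q(z_t),\qquad A_t=\{S(t)>\gamma\},\qquad B_t=\{S(s)\ge-\gamma'\text{ for all }s<t\}.$$

### A. Auxiliary Results

We use the following classical facts. For $0\le x\le y$,

$$Q(y)\le Q(x)e^{-(y^2-x^2)/2},\qquad\frac{\phi(x)}{1+x}\le Q(x)\le\frac12e^{-x^2/2}.\tag{19}$$

For $a,b>0$, the expected occupation time of a Brownian motion with drift is

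$$\int_0^\infty\Phi\Big(\frac{x-aw}{\sqrt{bw}}\Big)dw=\begin{cases}x/a+b/(2a^2),&x\ge0,\\ e^{2ax/b}\,b/(2a^2),&x\le0.\end{cases}\tag{20}$$

For a centered Gaussian vector $(Z_j)$, Slepian's inequality [14] states that $P(Z_j\le x_j\text{ for all }j)$ does not decrease if the covariances are increased and the variances are kept fixed. Šidák's inequality [15] states that $P(|Z_j|\le x_j\text{ for all }j)\ge\prod_jP(|Z_j|\le x_j)$.

**Lemma 1.** *Let $1\le s<t$ be integers and $h=t-s$. Then $\operatorname{Cov}(X(s),X(t))=2mR(s,t)$, where $R(s,t)=\sum_{j=1}^sp_{2j+h}$, and the following hold.*

*(i) $0\le R(s,t)\le v(s)$, and the correlation of $X(s)$ and $X(t)$ is at most $\sqrt{s/t}$.*

*(ii) We have*

$$\operatorname{Var}(X(t)-X(s))=2m\Big[v(h)+\int_{(-1,1)}(1-\lambda^{2s})\frac{\lambda^2(1-\lambda^h)^2}{1-\lambda^2}\,d\nu\Big],\tag{21}$$

*and this is at most $2mh$ when $h$ is even.*

*(iii) Under Assumption 2, (21) is at most $2mh/\omega$, and $R(s,t)\ge\omega(v(t)-v(h))$.*

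*Proof:* By (1), $X(t)=\sum_{j=1}^t\mathbf e_i^T\mathbf W^j\boldsymbol\xi(t-j+1)$ with iid $N(\mathbf 0,2m\mathbf I)$ vectors $\boldsymbol\xi(\cdot)$. This gives the covariance and (21).

For (i), note that $0\le p_{2j+h}\le p_{2j}$. The terms $j\le h$ of $X(t)$ have variance $2mv(h)$ and are independent of $X(s)$ and of the other terms. So the squared correlation is at most $1-v(h)/v(t)\le s/t$.

Dropping $\lambda^{2s}$ bounds the bracket in (21) by
$$\int\frac{2\lambda^2}{1+\lambda}(1+\lambda+\cdots+\lambda^{h-1})\,d\nu.$$
This equals $2v(h/2)\le h$ for even $h$, and it is at most $h/\omega$ under (5). Finally, (5) and the monotonicity of $p_{2k}$ give $p_{2j+h}\ge\omega p_{2j+2h}$ for both parities of $h$. Summing over $j\le s$ gives the last claim. □

**Lemma 2.** *(i) For $t>0$, we have $(t_0+t)/v(t)\ge n$ and $z_t^2\ge mnt/2$.*

*(ii) For real $0<s\le t$,*

$$f(t)-f(s)\ge\frac{ms}{4v(s)}(t-s)\Big(1-\frac{t_0^2}{st}\Big).\tag{22}$$

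*(iii) The minimizer $t_*$ is unique and $t_*\le t_0$. With $u=(t_0+t_*)/2$, we have $D_*=m\theta u\ge\gamma/p_2$ and $u\le\theta t_*$. Moreover,*

$$f(t_*+x)\ge\frac{m\theta(2u+x)^2}{4(u+x)}=D_*+\frac{m\theta x^2}{4(u+x)}\qquad(x>-t_*),\tag{23}$$

$$p_{2k_*+2}\le1/\theta\le p_{2k_*}\le p_2,\qquad n/2\le\theta\le2n.\tag{24}$$

*(iv) If $\sqrt{D_*}\ge\max\{1,m\theta^2\}$, then $\Lambda\ge c_0e^{-D_*}/(m\theta^2)$ for an absolute constant $c_0>0$.*

*Proof:* Part (i) follows from $(t_0+t)/v(t)\ge(t_0+t)/v(t_0+t)\ge n$. For (ii), insert $v(t)\le tv(s)/s$ in (8).

(iii) Since $f(0+)=\infty$, and $f(t)>f(t_0)$ for $t>t_0$ by (22), a minimizer $t_*\le t_0$ exists. Minimality gives $v(t)\le v(t_*)(t_0+t)^2/(t_0+t_*)^2$, with equality at $t_*$. Hence $1/\theta$ lies between the right and left derivatives of $v$ at $t_*$, which is the first part of (24).

By concavity, $v(t_*+x)\le v(t_*)+x/\theta=(u+x)/\theta$. This gives (23) and uniqueness. The bound $v(t)\le p_2t$ gives $D_*\ge\gamma/p_2$ and $u=\theta v(t_*)\le\theta t_*$. Finally, $\theta\ge n/2$ by (i), and $\theta\le2n$ because $m\theta u\le f(t_0)=mnt_0$.

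(iv) Let $t=t_*+x$ be an integer with $x\ge0$, and put $y=x/u$. Jensen's inequality and (24) give $p_{2t}\ge p_{2k_*}^{t/k_*}\ge\theta^{-t/t_*}$. Thus
$$\theta p_{2t}\ge1-(x/t_*)\log\theta\ge1-y\,\theta\log\theta\ge1-\theta^2y/2.$$
As $v(t)\ge v(t_*)+xp_{2t}$, we obtain, whenever $\theta y\le D_*^{-1/2}\le1$,
$$f(t)\le D_*\,\frac{1+y+y^2/4}{1+y-\theta^2y^2/2}\le D_*+\frac32.$$
These $t$ range over an interval of length $\ell=\sqrt{D_*}/(m\theta^2)\ge1$, which contains at least $\ell/2$ integers. By (19), each contributes at least an absolute constant times $e^{-D_*}/\sqrt{D_*}$ to $\Lambda$. □

**Lemma 3.** *For integers $1\le s<t$,*

$$P_0(A_s\cap A_t)\le\tfrac12(Q_s+Q_t)\,e^{-mn(t-s)/16}.\tag{25}$$

*Consequently, if $P_0(B_t\mid A_t)\ge b\ge0$ for all $t$ in a set $\mathcal J$ of times, then*
$$\alpha_i\ge b^2\tanh(mn/32)\sum_{t\in\mathcal J}Q_t.$$

*Proof:* Let $\varrho\le\sqrt{s/t}$ be the correlation of $X(s)$ and $X(t)$. By Lemma 2(i), $\bar z=(z_s+z_t)/2\ge\sqrt{mn/8}\,(\sqrt s+\sqrt t)$. On $A_s\cap A_t$, the average of the two standardized variables exceeds $\bar z$. This average has variance $(1+\varrho)/2$, so (19) gives
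$$P_0(A_s\cap A_t)\le Q(\bar z)\exp\Big\{-\frac{\bar z^2}2\,\frac{1-\varrho}{1+\varrho}\Big\}\le Q(\bar z)\,e^{-mn(t-s)/16}.$$
Convexity of $Q$ on $[0,\infty)$ yields (25).

Let $V$ count the times $t\in\mathcal J$ at which $A_t\cap B_t$ occurs. Then $V>0$ implies $\delta_i=1$, and $E_0V\ge b\sum_{\mathcal J}Q_t$. By (25),
$$E_0V^2\le\Big(1+2\sum_{h\ge1}e^{-mnh/16}\Big)\sum_{\mathcal J}Q_t=\coth(mn/32)\sum_{\mathcal J}Q_t.$$
Now use $P_0(V>0)\ge(E_0V)^2/E_0V^2$. □

### B. Proof of Theorem 1

**Proof of (10).** The first inequality is the union bound. By (23), $Q_t\le F(t+u-t_*)$, where
$$F(w)=Q\Big(\frac{D_*+m\theta w}{\sqrt{2m\theta w}}\Big)$$
is unimodal on $(0,\infty)$ with maximum $Q(\sqrt{2D_*})$. Hence, by (19) and (20),
$$\Lambda\le\max F+\int_0^\infty F\le\frac12e^{-D_*}+\frac{e^{-D_*}}{m\theta}.$$

**Proof of (11).** Let $\tau=\inf\{t:S(t)>\gamma\}$, so that $\tau\ge T_i$. We have $v(s)\ge s/n$ for $s\le t_0$ and $v(s)\le s/n$ for $s\ge t_0$. Therefore, for every $s>0$,

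$$\frac{\gamma-ms}{\sqrt{2mv(s)}}\le\frac{\gamma-ms}{\sqrt{2ms/n}}.\tag{26}$$

Let $\hat\tau$ be the first passage time over $\gamma$ of a random walk with $N(m,2m/n)$ steps. This walk has correlations $\sqrt{s/t}$. Lemma 1(i), (26) and Slepian's inequality, applied to the standardized variables, give $P_1(\tau>t)\le P(\hat\tau>t)$.

A normal step $\zeta$ has decreasing mean residual life, so the mean overshoot of the walk is at most
$$E(\zeta\mid\zeta>0)=m+\frac{m\,\phi(a)}{a\,\Phi(a)},\qquad a=\sqrt{mn/2}.$$
Wald's identity and $\Phi(a)\ge1/2$ give (11).

**Proof of (12).** Let $k=\lceil t_0\rceil$. For $1\le j\le k$, the times $t=k+j$ and $s=k-\lfloor j/2\rfloor$ satisfy $st\ge k^2$, so $Q_t\le Q_s$ by (22). Each $s$ is used at most twice. For $t>2k$, (22) and (19) give $Q_t\le Q_ke^{-m(t-k)/8}$. Hence
$$\Lambda\le(3+8/m)\sum_{t\le k}Q_t.$$

Consider the times in $\{1,\ldots,k-1\}$ of one parity, if there are any, and let $a<t_0$ be the largest. For these times write $X(s)=b_sX(a)+Z_s$, with $(Z_s)$ independent of $X(a)$. By Lemma 1, $b_s\ge0$ and $\operatorname{Var}Z_s\le\operatorname{Var}(X(a)-X(s))\le2m(a-s)$.

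If $X(a)\ge0$ and all $|Z_s|\le m(a-s)$, then under $H_0$ we have $S(s)\ge-ma\ge-\gamma'$ at all these times. By Šidák's inequality, this event has probability at least $\Pi_0/2$, where $\Pi_0=\prod_{j\ge1}(1-e^{-mj/2})$.

All covariances are nonnegative. Slepian's inequality, applied to $-X$, therefore bounds $P_0(A_t\cap B_k)$ below by the value it would have if $X(t)$, the even block and the odd block were independent. So $P_0(B_t\mid A_t)\ge\Pi_0^2/4$ for $t\le k$. Lemma 3 gives (12) with
$$c(m)=\frac{\Pi_0^4\tanh(m/32)}{16(3+8/m)}.$$

**Proof of (14).** Call an integer $t\ge1$ *regular* if, for all integers $1\le s<t$,

$$s\le(1+\omega/2)\,t_0\qquad\text{and}\qquad(t_0+t)\,\frac{v(t)-v(t-s)}{v(t)}\ge\frac43s.\tag{27}$$

*Step 1: regular times.* Let $t$ be regular. For $s<t$, write $X(s)=\frac{R(s,t)}{v(t)}X(t)+Z_s$, where $(Z_s)$ is independent of $X(t)$ and $\operatorname{Var}Z_s\le2mv(s)$. Under $H_0$, the event $A_t$ means $X(t)>m(t_0+t)$. On this event, Lemma 1(iii) and (27) give
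$$S(s)+\gamma'\ge\gamma'-ms+\tfrac43\omega ms+Z_s\ge\tfrac\omega3(\gamma'+ms)+Z_s.$$
The last inequality amounts to $(1-\omega/3)\gamma'\ge(1-\omega)ms$. It is trivial if $\omega=1$, and it follows from the first condition in (27) if $\gamma'\ge\gamma$.

Let $z_s'$ be defined as $z_s$, with $\gamma'$ in place of $\gamma$. Šidák's inequality, (19) and Lemma 2(i) yield
$$P_0(B_t\mid A_t)\ge\Pi:=\prod_{s\ge1}\big(1-2Q(\omega z_s'/3)\big)\ge\prod_{s\ge1}(1-q^s).$$

*Step 2: irregular times.* We claim that every irregular $t$ has an integer $1\le h<t$ with
$$f(t)-f(h)\ge\omega mn(t-h)/24.$$

Suppose the first condition in (27) fails for some $s$. Then $s/v(s)\ge n$ and $1-t_0^2/(st)\ge\omega/3$, so (22) proves the claim with $h=s$.

Otherwise the second condition fails for some $s\le\frac32t_0$. Put $h=t-s$ and $y=s/(t_0+t)\le3/5$. Then $v(h)>(1-4y/3)v(t)$, and so
$$\frac{f(h)}{f(t)}\le\frac{(1-y)^2}{1-4y/3}\le1-\frac y6,$$
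where the last step holds for $0\le y\le9/14$. By Lemma 2(i), $f(t)-f(h)\ge yf(t)/6\ge mns/24$. This proves the claim.

*Step 3: conclusion.* The time 1 is regular. Iterating Step 2 and using (19), we find for every $t$ a regular $h\le t$ with $Q_t\le Q_he^{-\omega mn(t-h)/24}$. So the regular times carry at least the fraction $1-e^{-\omega mn/24}$ of $\Lambda$. Lemma 3 now gives

$$\alpha_i\ge\Pi^2\,\big(1-e^{-\omega mn/24}\big)\tanh(mn/32)\,\Lambda.\tag{28}$$

Since $e^{-\omega mn/24}\le q$ and $\tanh(mn/32)\ge(1-q^2)/(1+q^2)\ge1-q$, relation (14) follows.

**Proof of (13).** Let $G(x)=\sum_{t\ge0}P_1(S(t)\le x)$. We first show that

$$x/m\le G(x)\le x/m+1+1/m\qquad(x>0).\tag{29}$$

For the upper bound, apply (26) with $x$ in place of $\gamma$, and compare the resulting decreasing series with the integral (20). For the lower bound, let $J=\lfloor2x/m\rfloor$ and pair each $0\le t\le J/2$ with $t'=J-t$. Then $x-mt\ge\max\{0,mt'-x\}$ and $v(t)\le v(t')$, so the two probabilities sum to at least 1. Thus $G(x)\ge(J+1)/2\ge x/m$.

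The lower bound in (29) is trivial for $x\le0$. Hence, for all $y>0$,

$$\sum_{s\ge1}P_1(|S(s)-\gamma|<y)\le G(\gamma+y)-G(\gamma-y)\le\frac{2y+m+1}m.\tag{30}$$

Let $F_{s,h}=\{S(s)>\gamma\ge S(s+h)\}$. If $S(t)\le\gamma$ and $\tau\le t$, then $F_{s,t-s}$ occurs for some $s<t$. Therefore
$$E_1\tau\ge G(\gamma)-\sum_{h\ge1}\sum_{s\ge1}P_1(F_{s,h}).$$

Fix $s$ and $h$, and put $\Delta=X(s)-X(s+h)$. By Lemma 1(iii), $\operatorname{Var}\Delta\le d_h^2:=2mh/\omega$. Since $R(s,s+h)\le v(s)\le v(s+h)$, the coefficient $b=\operatorname{Cov}(X(s),\Delta)/\operatorname{Var}\Delta$ lies in $[0,1/2]$. Let $\Delta'$ be a copy of $\Delta$ that is independent of all data. Then $S'=S(s)-b\Delta+b\Delta'$ has the law of $S(s)$ and is independent of $\Delta$.

On $F_{s,h}$ we have $\Delta>mh$ and $0<S(s)-\gamma<\Delta$. The event $|\Delta'|\le d_h$ is independent of $F_{s,h}$ and has probability at least $1/2$. When both occur, $|S'-\gamma|<\Delta+d_h$. So, with $\xi$ an independent standard normal variable,
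$$P_1(F_{s,h})\le2P_1\big(d_h\xi>mh,\ |S(s)-\gamma|<d_h(\xi+1)\big).$$
Summing over $s$ by (30), and then over $h$, we get
$$\sum_{h,s}P_1(F_{s,h})\le\frac2m\sum_{h\ge1}E\Big[2d_h(\xi+1)+m+1;\ \xi>\sqrt{m\omega h/2}\Big].$$
The right side is finite and depends only on $m$ and $\omega$. Thus $E_1\tau\ge\gamma/m-C(m,\omega)$.

Finally, $T_i\le t<\tau$ implies both $\delta_i=0$ and $S(t)\le\gamma$. For $t>2t_0$ we have $P_1(S(t)\le\gamma)\le\frac12e^{-mt/16}$. Hence $E_1(\tau-T_i)\le2t_0\beta_i+8/m$, which proves (13) and the theorem. □

### C. Proof of Theorem 2

By (14) and its counterpart for $\beta_i$, the ratios $\alpha_i/\Lambda$ and $\beta_i/\Lambda(\gamma')$ are bounded away from 0. So $\Lambda,\Lambda(\gamma')\to0$, and for the first assertion it suffices to prove $\alpha_i/\Lambda-\kappa\to0$.

Since $z_s'\to\infty$ for each $s$ and $z_s'^2\ge ms/2$, dominated convergence gives $\Pi\to1$. If $n$ and $t_0$ were both bounded along a subsequence, then $v(\lceil t_0\rceil)\ge p_2\ge1/n$ would keep $z_{\lceil t_0\rceil}$ bounded, contradicting $\Lambda\to0$. Passing to subsequences, we therefore have two cases: either $n\to\infty$, or $n$ is bounded and $t_0\to\infty$.

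Let $V_h=\operatorname{Var}Y_h$. By (21) and (24), $V_h\ge2m\theta^2v(h)\ge2m\theta h$ for $h<k_*$. Also,
$$P(\mathcal E+Y_h>V_h/2)=E\min\{1,e^{Y_h-V_h/2}\}\le Ee^{Y_h/2-V_h/4}=e^{-V_h/8}.$$
Thus, if $\kappa_H$ keeps only the constraints $h\le H$ in (15),

$$0\le\kappa_H-\kappa\le\sum_{h>H}e^{-m\theta h/4}.\tag{31}$$

*Case 1: $n\to\infty$.* Here $\alpha_i/\Lambda\to1$ by (28), and $\kappa\to1$ by (31) with $H=0$.

*Case 2: $n$ is bounded and $t_0\to\infty$.* Now $\theta$ is bounded, while $u$, $t_*\ge u/\theta$ and $D_*$ tend to infinity. Let $\mathcal J$ be the set of integers $t$ with $|t-t_*|\le u^{2/3}$. By (19) and (23), $\sum_{t\notin\mathcal J}Q_t=o(e^{-D_*})$, which is $o(\Lambda)$ by Lemma 2(iv).

All limits below are uniform over $t\in\mathcal J$. We have $t/t_*\to1$, so concavity of $v$ shows that $\theta_t=(t_0+t)/(2v(t))$ satisfies $\theta_t/\theta\to1$. We use the elementary inequality

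$$|\lambda^{2s}-\lambda^{2s'}|\le\frac{|s-s'|}{\min(s,s')}\qquad(|\lambda|\le1).\tag{32}$$

Together with (24), it gives $\theta p_{2(t-h)}\to1$ for each fixed $h\ge0$. The left side of the second condition in (27) is at least $2\theta_tp_{2t}s$, and $t\le t_0+t_0^{2/3}$. So every $t\in\mathcal J$ is eventually regular, and $P_0(B_t\mid A_t)\ge\Pi\to1$.

Fix $H$, and let $U_h=X(t-h)-X(t)$ for $1\le h\le H$. By Lemma 1(iii), these variables have bounded variances. By (21), (32) and polarization, the covariance matrices of $(\theta U_h)$ and $(Y_h)$ differ by $o(1)$. Moreover,
$$\operatorname{Cov}(U_h,X(t))=-\tfrac12\operatorname{Var}U_h-m\big(v(t)-v(t-h)\big)=-\frac{V_h}{2\theta^2}-\frac{mh}\theta+o(1).$$
Write $U_h=\operatorname{Cov}(U_h,X(t))\,X(t)/(2mv(t))+Z_h$, with $(Z_h)$ independent of $X(t)$. Since $v(t)\to\infty$, the covariance matrices of $(\theta Z_h)$ and $(Y_h)$ also differ by $o(1)$.

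Now condition on $A_t$. As $z_t\to\infty$, the scaled overshoot $\theta(S(t)-\gamma)$ converges in law to $\mathcal E$, and $X(t)/(2mv(t))=\theta+o_P(1)$. Since $S(t-h)=S(t)+mh+U_h$, we get
$$\theta\big(S(t-h)-\gamma\big)=\theta\big(S(t)-\gamma\big)+\theta Z_h-\tfrac12V_h+o_P(1).$$
The covariance matrices range over a bounded set, and $\mathcal E$ has a density. Taking convergent subsequences, we conclude that
$$P_0\big(A_{t-1}^c\cap\cdots\cap A_{t-H}^c\mid A_t\big)-\kappa_H\to0.$$

We have $\alpha_i=\sum_tP_0\big(A_t\cap B_t\cap\bigcap_{s<t}A_s^c\big)$. Dropping the times $t\notin\mathcal J$ and the events $B_t$ changes this sum by $o(\Lambda)$. By (25), dropping the constraints with $s<t-H$ changes it by at most $\Lambda\sum_{h>H}e^{-mh/16}$. Using (31) and letting $H\to\infty$, we obtain $\alpha_i/\Lambda-\kappa\to0$.

In Case 2 we also have $1-\kappa\ge Q(\sqrt{V_1}/2)$, and $V_1\le2m\theta^2/\omega$ is bounded. So $\alpha_i/\Lambda$ stays away from 1, which proves the last assertion. □

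### D. Proof of Theorem 3

Raising the threshold from $x>0$ to $x+y$ increases each $f(t)$ by at least $y(x+mt)/(2mv(t))\ge y\,n(x)/2$. By (19),

$$\Lambda(x+y)\le e^{-y\,n(x)/2}\Lambda(x)\qquad(y\ge0).\tag{33}$$

By (16), $\Gamma>0$ and the threshold $\Gamma$ has $D_*=L$. Let $\theta$, $t_*$ and $k_*$ refer to this threshold. Relation (10) gives $\Lambda(\Gamma)\le(1+1/m)\epsilon$. By (33) and $n\ge1$, the threshold $\Gamma+2\log(1+1/m)$ is admissible.

For the converse, we claim that $\Lambda(\Gamma-m)\ge c_1(m)\,\epsilon/\theta^2$ whenever $\Gamma>m$. If $\sqrt L\ge\max\{1,m\theta^2\}$, this follows from Lemma 2(iv), because $\Lambda$ is decreasing. Otherwise, keep only the term $t=k_*$ of $\Lambda(\Gamma-m)$. Since $k_*-1\le t_*\le k_*$, this term is at least $Q(\sqrt{2L})$, and the claim follows from (19).

With $c(m)$ from (12), choose $y=y(m)>0$ such that $c(m)c_1(m)e^{y\vartheta/8}>\vartheta^2$ for all $\vartheta\ge1$. Suppose that $\Gamma\ge2(m+y)$, and put $x=\Gamma-m-y\ge\Gamma/2$. Then $n(x)\ge n(\Gamma)/2\ge\theta/4$. By (12) and (33), every symmetric threshold $\gamma\le x$ has
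$$\alpha_i\ge c(m)\Lambda(x)\ge c(m)\,e^{y\theta/8}\Lambda(\Gamma-m)>\epsilon.$$
So every admissible threshold is at least $\Gamma-2(m+y)$. This is also trivially true when $\Gamma<2(m+y)$.

The upper bound in (17) now follows from (11). The lower bound follows from (13), because for $\gamma'=\gamma$, relation (10) and $D_*\ge\gamma$ give $\beta_i\gamma\le(1+1/m)\gamma e^{-\gamma}\le1+1/m$. □

## VI. Conclusions

For Gaussian data, we have shown that the return probabilities of the weight matrix, rather than its second eigenvalue alone, govern the performance of the CISPRT. They yield upper bounds that improve those of [5] for all parameter values. Under an aperiodicity condition, they also determine the error probabilities with vanishing relative error, and the best expected sample size up to a constant that does not depend on the network size.

Several questions remain. First, the constants in our lower bounds deteriorate as $m\to0$, so very weak signals need a separate analysis. Second, our lower bounds on $\alpha_i$ do not cover $\gamma'<\gamma$ when $\omega<1$. Finally, the proofs rely on Gaussian comparison inequalities and a fixed symmetric matrix, and extensions to non-Gaussian data or time-varying networks will require other tools.
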